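# Agnostic Query Learning under Ising Models up to the Uniqueness Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We study agnostic learning with membership queries when the input coordinates are dependent. The inputs follow an Ising model on a graph of maximum degree $\Delta$, with couplings bounded by $\beta$ and arbitrary external fields. When $(\Delta-1)\tanh\beta<1$, we learn halfspaces, parities and decision trees to error $\mathrm{opt}+\varepsilon$ in time polynomial in the dimension, the size of the concept and $1/\varepsilon$. The same algorithm learns intersections of polynomially many halfspaces from noiseless labels. When $(\Delta-1)\tanh\beta>1$, we show that no polynomial-time learner working from the model and the queries alone exists, unless NP = RP.

## 1. Introduction

A learner can often ask for the label of an input of its choice, for instance when it distills a trained classifier or probes a simulator. The inputs on which it is later evaluated seldom have independent coordinates: neighboring pixels tend to agree, and so do linked genes. Yet the classical query algorithms (Goldreich and Levin, 1989; Kushilevitz and Mansour, 1993; Jackson, 1997; Gopalan et al., 2008) rest on the Fourier basis, and hence on independence. Carrying this theory over to graphical models is a standing problem (Kanade and Mossel, 2015; Heidari and Khardon, 2025).

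We consider the standard model of pairwise dependence. Given a graph $\mathcal G=(V,E)$ with $V=\{1,\dots,n\}$, the inputs follow the Ising model
$$D(x)\propto\exp\Big(\sum_{\{j,k\}\in E}J_{jk}x_jx_k+\sum_{j\in V}h_jx_j\Big),\qquad x\in\{\pm1\}^n .$$
An arbitrary target $y:\{\pm1\}^n\to\{\pm1\}$ is fixed. The learner is given $J$ and $h$, and repeatedly

1. picks a point $x\in\{\pm1\}^n$,
2. receives its label $y(x)$.

It must return an efficiently computable hypothesis $\hat y$ such that $\Pr_D[\hat y\ne y]\le\mathrm{opt}+\varepsilon$, where $\mathrm{opt}$ is the smallest error in a given concept class.

Reweighting a product distribution does not solve this problem. Even when $\mathcal G$ is a matching, $D$ can be at total variation distance $1-e^{-\Omega(n)}$ from every product distribution. Low-degree regression does not solve it either, since it costs $n^{\mathrm{poly}(1/\varepsilon)}$ for halfspaces and misses long parities.

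Is there a learner that is polynomial in both $n$ and $1/\varepsilon$, and how much dependence can it tolerate? We show that the answer is given by the tree uniqueness threshold $(\Delta-1)\tanh\beta=1$, where $\Delta$ bounds the degrees and $\beta$ bounds the $|J_{jk}|$.

Above the threshold, the problem is hard unless NP = RP (Section 4). Below it, we give a polynomial-time algorithm for every graph, every sign pattern of the couplings and all fields.

The core is a weak learner for the *waves* $e^{\mathrm i\theta\cdot x}$, $\theta\in\mathbb R^n$ (Section 5). It first locates $\theta$ up to a logarithmic squared distance. The remaining error can be traded for a small change of the external fields, and the likelihood ratio of that change factorizes over features that we can compute. Boosting then gives the learning guarantees, including for unknown models with bounded fields (Section 6).

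## 2. Related Work

**Halfspaces.** Under the uniform distribution, polynomial regression learns halfspaces agnostically in time $n^{\mathrm{poly}(1/\varepsilon)}$ (Kalai et al., 2008). Under the Gaussian distribution, queries reduce this to $\mathrm{poly}(n)\,2^{\mathrm{poly}(1/\varepsilon)}$ (Diakonikolas et al., 2024). With noiseless queries, Gopalan et al. (2012) learn functions of $k$ halfspaces under product distributions in time $(nk/\varepsilon)^{O(k)}$. Queries do not help in distribution-free agnostic learning (Feldman, 2009).

**Learning under graphical models.** Kanade and Mossel (2015) replace Fourier characters by eigenfunctions of the Glauber dynamics. Chandrasekaran et al. (2026) obtain low-degree approximations, including for halfspaces, under high-temperature graphical models. With queries, Awasthi et al. (2013) learn sparse polynomials under locally smooth distributions, and Heidari and Khardon (2025) learn DNF formulas and decision trees under a class of tree-structured Bayesian networks. We know of no earlier $\mathrm{poly}(n/\varepsilon)$-time agnostic learner for halfspaces or parities on general bounded-degree graphs, for any fixed $\beta>0$.

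**Tensor trains.** Our Algorithm 1 adapts the sequential truncation of Cramer et al. (2010) and Oseledets (2011). Bakshi et al. (2024) showed that it learns quantum states agnostically, and Cedillo Vayson de Pradenne and Cotler (2026) give proper learners in that setting. Our version uses classical queries and lets each factor depend on all the preceding coordinates. Its invariant is a conditional form of the Kronecker factorization of second moments, which Rizk et al. (2021) use to compose optimal designs.

**The uniqueness threshold.** The same threshold governs approximate counting (Weitz, 2006; Sly and Sun, 2014; Galanis et al., 2016). We use Weitz's tree recursion and the gadget of Sly and Sun. Our power series bounds are close in spirit to arguments that derive zero-freeness from contraction (Shao and Sun, 2021).

## 3. Preliminaries and Notations

Fix $\Delta\ge2$ and $\beta>0$, and set $t=\tanh\beta$ and $\kappa=(\Delta-1)t$. All graphs have maximum degree at most $\Delta$, and all couplings satisfy $|J_{jk}|\le\beta$. The constants $C,C_1,\dots$ and the exponents of polynomial running times depend only on $\Delta$ and $\beta$.

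We write $\mathrm i$ for the imaginary unit, $^*$ for the conjugate transpose, $\mathrm{TV}$ for total variation, and $x_{<j}=(x_1,\dots,x_{j-1})$. We set $\mathrm{sign}(0)=1$.

For $z\in\mathbb R^n$, let $D_z$ be the model with fields $h+z$, so that $D_z(x)\propto D(x)e^{z\cdot x}$. Let
$$\sigma_j=1/\cosh h_j,\qquad \|z\|_\sigma^2=\sum_j\sigma_j^2z_j^2 .$$
We often use the inequality $\cosh(a+b)\ge e^{-|b|}\cosh a$.

The wave of frequency $\theta\in\mathbb R^n$ is $\chi_\theta(x)=e^{\mathrm i\theta\cdot x}$. The *wave norm* $\|c\|_W$ of a function on the cube is the infimum of $\sum_l|a_l|$ over all finite expansions $c=\sum_la_l\chi_{\theta_l}$. It is submultiplicative.

For $\Lambda\subset V$ and $j\notin\Lambda$, consider the tree of self-avoiding walks that start at $j$ and avoid $\Lambda$. Its root $o$ is the walk of length zero, and the children of a walk are its one-step extensions. We write $\ell(v)$ for the endpoint of a walk $v$ and $J_v$ for the coupling on its last edge.

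**Proposition 3.1 (Weitz, 2006).** *We have $\mathbb E_D[x_j\mid x_\Lambda]=\tanh H_o$, where*
$$H_v=h_{\ell(v)}+b_v+\sum_{v'\text{ child of }v}\varphi_{v'}(H_{v'}),\qquad \varphi_v(H)=\operatorname{artanh}(\tanh J_v\tanh H).\tag{1}$$
*Here $b_v$ is a signed sum of the couplings on the edges at $\ell(v)$ that lead to neither the parent nor a child of $v$. It is efficiently computable from $v$ and $x_\Lambda$, and it does not depend on $h$.*

In particular $|H_v-h_{\ell(v)}|\le\Delta\beta$ and $|\varphi_v'|\le t$. At most $2(\Delta-1)^d$ self-avoiding walks of length $d$ start, or end, at a given vertex.

We describe the algorithms in real arithmetic, but polynomially many bits suffice. Indeed, clipping the fields at $\pm(\Delta\beta+\log(n/\varepsilon))$ moves $D$ by at most $\varepsilon$, after which all the numbers handled are at most exponential. Moreover, the analysis tolerates the eigendecomposition of a slightly perturbed matrix.

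## 4. Hardness above the Threshold

We first show that the condition $\kappa<1$ cannot be relaxed beyond the critical point.

**Theorem 4.1.** *Suppose that $\kappa>1$. Unless NP = RP, no randomized polynomial-time algorithm, given $(J,h)$ and query access to $y$, reaches error $\mathrm{opt}+1/10$ with probability $2/3$ on every instance. This holds for every concept class that contains the two constant functions.*

The proof, given in Appendix A, builds a model whose typical points encode almost maximum cuts, and shows that the learner must query one of them. It does not cover learners that also receive random examples. From now on we assume that $\kappa<1$.

## 5. Construction of a Weak Hypothesis

In this section we have query access to a function $f:\{\pm1\}^n\to[-1,1]$. We are given $\gamma\in(0,1]$ such that
$$|\mathbb E_D[f\chi_\theta]|\ge\gamma\quad\text{for some unknown }\theta\in\mathbb R^n.\tag{2}$$
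We look for an explicit bounded function whose correlation with $f$ is polynomial in $\gamma$.

### 5.1 A Sweep over Dependent Coordinates

Let $P$ be a distribution on the cube for which we can sample $x_j$ given $x_{<j}$. We call efficiently computable features $\Phi_j(x_1,\dots,x_j)\in\mathbb C^N$, $j\in V$, *admissible* for $P$ if
$$\mathbb E_P[\Phi_j\Phi_j^*\mid x_{<j}]\preceq I\qquad\text{for all $j$ and all }x_{<j}.$$
Algorithm 1 searches the exponentially large space spanned by products of these features. After each coordinate, it keeps only the directions that can still correlate with $f$.

> **Algorithm 1: Sweep**
>
> **Input:** $P$, admissible features $\Phi$, a complex function $f$ with $|f|\le1$, and $\alpha\in(0,1]$.
>
> Set $\tau=\alpha/(4n+4)$, $M=\lceil2048(n+1)\tau^{-8}\rceil$ and $\Psi_{n+1}=1$. For $j=n,\dots,1$:
>
> 1. Set $\Xi_j=\Phi_j\otimes\Psi_{j+1}$.
> 2. Draw $M$ fresh pairs $(x,x')$, where $x\sim P$ and $x'$ is drawn from $P$ given $x'_{<j}=x_{<j}$. Let $\hat R_j$ be the Hermitian part of the average of $f(x)\overline{f(x')}\,\Xi_j(x)\Xi_j(x')^*$.
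> 3. Let the columns of $U_j$ be an orthonormal basis of the eigenspaces of $\hat R_j$ with eigenvalue above $\tau^2/2$. Abort if there are more than $4/\tau^2$ columns.
> 4. Set $\Psi_j=U_j^*\Xi_j$.
>
> Let $\hat p$ be the average of $f\Psi_1$ over $M$ fresh samples. Abort if $\hat p=0$.
>
> **Return** $U_1,\dots,U_n$, $p=\hat p/\|\hat p\|$ and $g=p^*\Psi_1$.

The output also describes a unit tensor $T=V_1p\in(\mathbb C^N)^{\otimes n}$, through the isometries $V_{n+1}=1$ and $V_j=(I\otimes V_{j+1})U_j$.

**Theorem 5.1.** *Suppose that $|\mathbb E_P[f\prod_ja_j^*\Phi_j]|\ge\alpha$ for some unit vectors $a_1,\dots,a_n\in\mathbb C^N$. Then, with probability at least $1/2$, the output of Algorithm 1 satisfies*
$$\mathbb E_P|g|^2\le1,\qquad|\mathbb E_P[fg]|\ge\alpha/2,\qquad|(a_1\otimes\dots\otimes a_n)^*T|\ge\alpha/2 .$$
*Running the algorithm and evaluating $g$ take $\mathrm{poly}(n,N,1/\alpha)$ operations, samples and feature evaluations.*

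The proof is in Appendix C. When $D$ is a product distribution, this theorem already gives a weak learner, because a wave is a product of unit vectors in fixed local bases. Under an Ising model, the conditional bias of $x_j$ varies with $x_{<j}$, and a fixed basis can lose a constant factor at every coordinate. The next two steps remove this exponential loss.

### 5.2 Locating the Frequency

We first make the coordinates independent by conditioning on one auxiliary spin per edge (Hirsch, 1983). For $e=\{j,k\}$ with $j<k$, define $K_e\ge0$ by $\cosh2K_e=e^{2|J_e|}$. Then
$$\sum_{\omega_e=\pm1}e^{\omega_eK_e(x_j+\mathrm{sign}(J_e)x_k)}=2e^{|J_e|}e^{J_ex_jx_k}.$$
Substituting this identity in $D$ defines a joint law of $(x,\omega)$ whose first marginal is $D$. Given $x$, the $\omega_e$ are independent. Given $\omega$, the vector $x$ has a product law $\mu_\omega$ whose fields are within $C$ of $h$. With $\pi_j=\mu_\omega(x_j=1)$, set
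$$\Phi^\omega_j=\Big(\frac{\mathbf 1[x_j=1]}{\sqrt{\pi_j}},\frac{\mathbf 1[x_j=-1]}{\sqrt{1-\pi_j}}\Big),\qquad a_j=\big(\sqrt{\pi_j}\,e^{-\mathrm i\theta_j},\sqrt{1-\pi_j}\,e^{\mathrm i\theta_j}\big).\tag{3}$$
These features are admissible for $\mu_\omega$, and $\chi_\theta=\prod_ja_j^*\Phi_j^\omega$.

The function that Algorithm 1 finds under $\mu_\omega$ may be useless under $D$, since the two laws can be almost singular. We therefore extract a frequency from the tensor $T$.

The vectors $e_k=(1,\mathrm i^k)/2$, $k=0,\dots,3$, satisfy $\sum_ke_ke_k^*=I$. Hence
$$Q(s)=|(e_{s_1}\otimes\dots\otimes e_{s_n})^*T|^2$$
is a distribution on $\{0,1,2,3\}^n$. We draw a single $s\sim Q$ and set
$$\hat\zeta_j=\sum_{k=0}^3\mathrm i^k\,Q(s_j=k\mid s_{<j}),\qquad\hat\theta_j=\tfrac12\arg\hat\zeta_j,\tag{4}$$
with $\arg0=0$.

**Lemma 5.2.** *Let $a_j=(a_{j1},a_{j2})$ be unit vectors with $|(a_1\otimes\dots\otimes a_n)^*T|\ge\alpha$. The numbers (4) can be generated in polynomial time, and with probability at least $\alpha^2/4$,*
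$$\sum_j|\hat\zeta_j-\overline{a_{j1}}a_{j2}|^2\le8\log(2/\alpha).$$

**Sketch of proof.** The distribution $Q$ has Hellinger affinity at least $\alpha$ with a product distribution determined by the $a_j$. Along a non-negligible set of paths, its conditional laws must then stay close to the factors of that product. Appendix D gives the details.

The bound does not grow with $n$, so dividing $\chi_\theta$ by $\chi_{\hat\theta}$ leaves a wave of low frequency. Such a wave acts as an imaginary change of the fields. The next lemma, also proved in Appendix D, replaces it by a small real one.

**Lemma 5.3.** *Let $r\in(0,1]$ and $C_1$ be constants. Suppose that $|f'|\le1$ and $|\mathbb E_D[f'\chi_{\theta'}]|\ge\gamma$, where $\|\theta'\|_\infty\le\pi/2$ and $\|\theta'\|_\sigma^2\le C_1\log(2/\gamma)$. Then there is $z\in\mathbb R^n$ such that*
$$\|z\|_\infty\le r,\qquad\|z\|_\sigma^2\le C_1\log(2/\gamma),\qquad|\mathbb E_{D_z}f'|\ge(\gamma/2)^{C_2}.$$

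### 5.3 Factorizing a Change of Fields

We do not know $z$. We therefore need a single set of admissible features in which every likelihood ratio $D_z/D$ is close to a product of small norm.

**Theorem 5.4.** *There are constants $r\in(0,1]$ and $C_3$ with the following property. For every $\eta\in(0,1)$, one can construct a distribution $P$ with $\mathrm{TV}(P,D)\le\eta$, together with admissible features $\Phi$. The construction, conditional sampling from $P$ and evaluation of $\Phi$ take time $\mathrm{poly}(n/\eta)$. For every $z$ with $\|z\|_\infty\le r$, there are a distribution $Q_z$ and vectors $a_1,\dots,a_n$ such that*
$$\mathrm{TV}(Q_z,D_z)\le\eta,\qquad\frac{Q_z}{P}=\prod_ja_j^*\Phi_j,\qquad\prod_j\|a_j\|\le e^{C_3\|z\|_\sigma^2}.$$

**Sketch of proof.** We expand the recursion (1) as a power series in $z$. Its coefficients depend on $x_{<j}$ and form the features, while its monomials depend on $z$ and form $a_j$. Because $\kappa<1$, polynomially many terms suffice, and each coordinate of $z$ has bounded total weight over all $n$ trees. The full proof is in Appendix E.

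### 5.4 The Weak Learner

Algorithm 2 combines the three steps. Its constant $C_4$ is fixed in Appendix F.

> **Algorithm 2: Weak learner for waves**
>
> **Input:** $(J,h)$, $f$ and $\gamma$.
>
> Set $\alpha=(\gamma/2)^{C_4}$. Take $P$ and $\Phi$ from Theorem 5.4 with $\eta=\alpha^2/256$.
>
> 1. Draw $x\sim P$, then draw $\omega$ given $x$.
> 2. Run Algorithm 1 on $(\mu_\omega,\Phi^\omega,f,\gamma/2)$, and compute $\hat\theta$ by (4).
> 3. Run Algorithm 1 on $(P,\Phi,f\chi_{\hat\theta},\alpha)$ to obtain $g$.
> 4. Draw $k$ uniformly from $\{0,1,2,3\}$.
>
> **Return** the function $q$ obtained by clipping $\frac\alpha8\mathrm{Re}(\mathrm i^k\chi_{\hat\theta}\,g)$ to $[-1,1]$. Return $q=0$ if a sweep aborts.

**Theorem 5.5.** *Algorithm 2 runs in time $\mathrm{poly}(n/\gamma)$. Under (2), with probability at least $\gamma^3/4096$, its output satisfies $\mathbb E_D[fq]\ge(\gamma/2)^{C_5}$.*

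The proof is in Appendix F. Evaluating $q$ requires no further queries.

## 6. Learning below the Threshold

We combine Theorem 5.5 with boosting by relabeling (Kalai and Kanade, 2009; Feldman, 2010), which leaves the input distribution unchanged. This gives our main result.

**Theorem 6.1.** *Suppose that $(\Delta-1)\tanh\beta<1$. Given $(J,h)$, $B\ge1$, $\varepsilon,\delta\in(0,1)$ and query access to any $y:\{\pm1\}^n\to\{\pm1\}$, one can compute in time $\mathrm{poly}(n,B,1/\varepsilon,\log(1/\delta))$ a hypothesis $\hat y$ such that, with probability at least $1-\delta$,*
$$\Pr_D[\hat y\ne y]\le\inf_{c\text{ real},\ \|c\|_W\le B}\tfrac12\,\mathbb E_D(1-yc)_++\varepsilon .$$

When $c$ takes values in $\{\pm1\}$, the quantity $\frac12\mathbb E_D(1-yc)_+$ is its classification error.

**Corollary 6.2.** *The guarantees of Table 1 hold with high probability.*

| Concept class | Error | Time |
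|---|---|---|
| Halfspaces with arbitrary weights | $\mathrm{opt}+\varepsilon$ | $\mathrm{poly}(n/\varepsilon)$ |
| Parities | $\mathrm{opt}+\varepsilon$ | $\mathrm{poly}(n/\varepsilon)$ |
| Decision trees with $s$ leaves, parity tests allowed | $\mathrm{opt}+\varepsilon$ | $\mathrm{poly}(ns/\varepsilon)$ |
| Boolean functions of $k$ halfspaces | $\mathrm{opt}+\varepsilon$ | $n^{O(k)}\mathrm{poly}(1/\varepsilon)$ |
| Thresholds of halfspaces, with integer top weights and bias of total magnitude $m$ | $(m+1)\,\mathrm{opt}+\varepsilon$ | $\mathrm{poly}(nm/\varepsilon)$ |

*Table 1: Guarantees under every Ising model with $(\Delta-1)\tanh\beta<1$.*

The last row contains intersections and unions of $k$ halfspaces, with $m\le2k$. With noiseless labels, they are therefore learned in time $\mathrm{poly}(nk/\varepsilon)$.

When the fields are bounded, neither the graph nor the parameters need to be known.

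**Corollary 6.3.** *If $\|h\|_\infty$ is bounded by a known constant, Theorem 6.1 holds when the learner receives unlabeled samples from $D$ in place of $(J,h)$.*

The proofs of this section are in Appendix G.

## 7. Conclusion

Agnostic query learning of halfspaces under bounded-degree Ising models is polynomial below the uniqueness threshold, and hard above it unless NP = RP. Our hypotheses are improper, and the exponent of the running time is large and grows as $\kappa\to1$. We leave open the critical case, graphs of unbounded degree, and the complexity above the threshold when random examples are also available.

## A. Proof of Theorem 4.1

We use the gadget of Sly and Sun (2014), keeping the terminals on one side of their bipartite graph. If $\kappa>1$, there is $\mu\in(0,1)$ such that the following holds for every $k$. There are a finite graph of maximum degree $\Delta$, with $3k$ *terminals* of degree $\Delta-1$, and a function $Y\in\{\pm1\}$ of its spins, called the *phase*. Under the Ising model with couplings $-\beta$ and no field:

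- each phase has probability at least $1/3$;
- given $Y$, the law of the terminals is pointwise within a factor $2$ of the law of independent spins of mean $\mu Y$.

For some $\varepsilon_0>0$, it is NP-hard to find a cut within $\varepsilon_0m$ of the maximum in an $m$-vertex graph of maximum degree 3 (Alimonti and Kann, 2000). Let $\Theta=(1+t\mu^2)/(1-t\mu^2)$, and fix $k$ such that $\Theta^{k\varepsilon_0}\ge240$. The gadget then has constant size.

Given a Max-Cut instance, take one gadget per vertex. For each edge, join $k$ unused pairs of terminals of the two gadgets, with coupling $-\beta$. This defines a model $D$ of maximum degree $\Delta$.

Independent spins of means $\mu Y$ and $\mu Y'$ satisfy $\mathbb E e^{-\beta xx'}=(1-t\mu^2YY')\cosh\beta$. Hence the probability of a vector of phases is proportional to $\Theta^{k\cdot\mathrm{cut}}$, up to a factor in $[6^{-m},2^m]$. Let $A$ be the set of points whose phases form a cut within $\varepsilon_0m$ of the maximum. Then
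$$1-D(A)\le2^m\,12^m\,\Theta^{-k\varepsilon_0m}\le1/10 .$$

Let $y_1\equiv1$, and let $y_2$ equal $-1$ on $A$ and $1$ elsewhere. Both targets have $\mathrm{opt}\le1/10$, and they disagree with probability at least $9/10$. No hypothesis is therefore acceptable for both.

Run the learner on both targets with the same random bits. With probability at least $1/3$ both runs succeed. They then differ, so the run on $y_1$ queries a point of $A$. Answering $1$ to every query and keeping the best cut encoded by a query thus solves the NP-hard problem with probability at least $1/3$. This gives NP = RP. ∎

## B. Properties of the Tree Recursion

For completeness, we recall why Proposition 3.1 holds for general couplings. Absorb $x_\Lambda$ into the fields. Switching $x_j$ from $-1$ to $1$ multiplies the weight by $e^{2h_j}$. It also changes the shift of the field at each remaining neighbor $k$ from $-J_{jk}$ to $J_{jk}$.

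Make these changes one at a time. The change at $k$ multiplies the partition function of the graph without $j$ by $\exp(2\operatorname{artanh}(m_k\tanh J_{jk}))$. Here $m_k$ is the mean of $x_k$ when the earlier neighbors have their new shift, the later ones have their old shift, and $k$ has none. Applying the same argument to each $m_k$ gives (1).

**Lemma B.1.** *If $\|z\|_\infty\le10$, then $\mathbb E_D\,e^{z\cdot(x-\mathbb E_Dx)}\le e^{C\|z\|_\sigma^2}$.*

*Proof.* Consider $D_{z'}$ with $\|z'\|_\infty\le10$, and apply Proposition 3.1 to it with $\Lambda=\emptyset$. We have
$$\mathrm{Cov}(x_j,x_k)=\frac{\partial\,\mathbb E x_j}{\partial h_k}=\frac1{\cosh^2H_o}\,\frac{\partial H_o}{\partial h_k}.$$
The chain rule gives $\sum_k|\partial H_o/\partial h_k|\le\sum_{d\ge0}2(\Delta-1)^dt^d=2/(1-\kappa)$. Since $|H_o-h_j|\le10+\Delta\beta$, it follows that $\sum_k|\mathrm{Cov}(x_j,x_k)|\le C\sigma_j^2$.

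Using $|z_jz_k|\le(z_j^2+z_k^2)/2$, we obtain $\mathrm{Var}_{D_{z'}}(z\cdot x)\le C\|z\|_\sigma^2$. The function $s\mapsto\log\mathbb E_De^{sz\cdot(x-\mathbb E_Dx)}$ and its derivative vanish at $0$, and its second derivative is $\mathrm{Var}_{D_{sz}}(z\cdot x)$. The result follows. ∎

## C. Proof of Theorem 5.1

**Second moments.** We claim that $\mathbb E[\Psi_j\Psi_j^*\mid x_{<j}]\preceq I$ for every $j$. This holds for $j=n+1$. If it holds for $j+1$, then
$$\mathbb E[\Xi_j\Xi_j^*\mid x_{<j}]=\mathbb E\big[\Phi_j\Phi_j^*\otimes\mathbb E[\Psi_{j+1}\Psi_{j+1}^*\mid x_{\le j}]\ \big|\ x_{<j}\big]\preceq\mathbb E[\Phi_j\Phi_j^*\mid x_{<j}]\otimes I\preceq I.$$
The claim for $j$ follows from $U_j^*U_j=I$. In particular $\mathbb E|g|^2\le1$.

Since $x_j$ takes two values, $\mathbb E[\Phi_j\Phi_j^*\mid x_{<j}]$ has rank at most two. Hence $\mathbb E[\|\Xi_j\|^2\mid x_{<j}]\le8/\tau^2$.

Let $G_j=\mathbb E[f\Xi_j\mid x_{<j}]$ and $R_j=\mathbb E[G_jG_j^*]$. By Cauchy–Schwarz, $|w^*G_j|\le\|w\|$ for every $w$, so $\operatorname{tr}R_j\le1$. Likewise, $p^\star=\mathbb E[f\Psi_1]$ has norm at most one.

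**Estimation.** Each matrix averaged in step 2 has mean $R_j$. Its expected squared Frobenius norm is at most $64/\tau^4$, because $x$ and $x'$ are independent given $x_{<j}$. By Markov's inequality, conditionally on the earlier steps,
$$\Pr\big[\|\hat R_j-R_j\|_F>\tau^2/4\big]\le\frac{1024}{M\tau^8},\qquad\Pr\big[\|\hat p-p^\star\|>\tau\big]\le\frac4{M\tau^4}.$$
With probability at least $1/2$ none of these events occurs, which we now assume.

Each column $u$ of $U_j$ has $u^*R_ju>\tau^2/4$. There are thus at most $4/\tau^2$ columns, and step 3 does not abort. Moreover,
$$\mathbb E|w^*G_j|^2=w^*R_jw\le\tau^2\|w\|^2\qquad\text{whenever }U_j^*w=0.\tag{5}$$

**Telescoping.** Let $c_{n+1}=1$ and $c_j=U_j^*(a_j\otimes c_{j+1})=V_j^*(a_j\otimes\dots\otimes a_n)$, so that $\|c_j\|\le1$. Let $\psi_j=\prod_{k<j}a_k^*\Phi_k$. This function depends only on $x_{<j}$, and successive conditioning gives $\mathbb E|\psi_j|^2\le1$.

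With $w_j=(I-U_jU_j^*)(a_j\otimes c_{j+1})$, we have
$$\psi_{j+1}\,c_{j+1}^*\Psi_{j+1}-\psi_j\,c_j^*\Psi_j=\psi_j\,w_j^*\Xi_j .$$
By (5), $|\mathbb E[f\psi_jw_j^*\Xi_j]|=|\mathbb E[\psi_jw_j^*G_j]|\le\tau$. Summing over $j$ gives $|\mathbb E[f\psi_{n+1}]-c_1^*p^\star|\le n\tau$.

Therefore $|c_1^*\hat p|\ge\alpha-(n+1)\tau=3\alpha/4$, and $3\alpha/4\le\|\hat p\|\le1+\tau\le9/8$. We conclude that
$$|\mathbb E[fg]|=|p^*p^\star|\ge\|\hat p\|-\tau\ge\frac\alpha2,\qquad|(a_1\otimes\dots\otimes a_n)^*T|=\frac{|c_1^*\hat p|}{\|\hat p\|}\ge\frac\alpha2 .$$
All the matrices handled by the algorithm have dimensions at most $4N/\tau^2$, which gives the running time. ∎

## D. Locating the Frequency

### D.1 Proof of Lemma 5.2

Set $p_1=p$ and $p_{j+1}=(e_{s_j}^*\otimes I)U_jp_j$. Since $V_{j+1}$ is an isometry, $Q(s_1,\dots,s_j)=\|p_{j+1}\|^2$. The conditional laws $Q_j=Q(s_j=\cdot\mid s_{<j})$ are therefore computable in polynomial time, and so is a sample from $Q$.

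Let $\zeta_j=\overline{a_{j1}}a_{j2}$, and define the distributions
$$A_j(k)=|e_k^*a_j|^2=\tfrac14\big(1+\mathrm i^{-k}\zeta_j+\mathrm i^k\overline{\zeta_j}\big),\qquad A(s)=\prod_jA_j(s_j).$$
Then $\sum_k\mathrm i^kA_j(k)=\zeta_j$. Inserting $\sum_ke_ke_k^*=I$ in every factor gives
$$\sum_s\sqrt{A(s)Q(s)}\ge|(a_1\otimes\dots\otimes a_n)^*T|\ge\alpha .$$

We now use the Hellinger process of $A$ and $Q$ (Jacod and Shiryaev, 2003). Let $\rho_j(s_{<j})=\sum_k\sqrt{A_j(k)Q_j(k)}\le1$. Whenever $\rho_j>0$, the vector $\sqrt{A_jQ_j}/\rho_j$ is a probability distribution. Hence
$$\sum_{s:\,A(s)Q(s)>0}\frac{\sqrt{A(s)Q(s)}}{\prod_j\rho_j}\le1 .$$

Let $\Omega$ be the set of $s$ in the support of $Q$ with $\prod_j\rho_j\ge\alpha/2$. By the last display, its complement contributes at most $\alpha/2$ to $\sum_s\sqrt{A(s)Q(s)}$. Cauchy–Schwarz then gives $\sqrt{Q(\Omega)}\ge\alpha/2$.

On $\Omega$, we have $\sum_j(1-\rho_j)\le-\sum_j\log\rho_j\le\log(2/\alpha)$. The lemma follows from
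$$|\hat\zeta_j-\zeta_j|^2\le\|Q_j-A_j\|_1^2\le\big\|\sqrt{Q_j}-\sqrt{A_j}\big\|^2\,\big\|\sqrt{Q_j}+\sqrt{A_j}\big\|^2\le8(1-\rho_j).\qquad∎$$

### D.2 Proof of Lemma 5.3

Consider the entire function $F(s)=\mathbb E_D[f'e^{s\theta'\cdot(x-\mathbb E_Dx)}]$, which satisfies $|F(\mathrm i)|\ge\gamma$. Since $3\pi<10$, Lemma B.1 gives, for $|s|\le6$,
$$|F(s)|\le\mathbb E_De^{\mathrm{Re}(s)\,\theta'\cdot(x-\mathbb E_Dx)}\le K:=(2/\gamma)^{C}.$$
Let $F_k$ be the Taylor polynomial of $F$ of degree $k$. By Cauchy's estimates, $|F(s)-F_k(s)|\le K(|s|/6)^k/5$ for $|s|\le1$.

Set $\rho=r/2$ and $M=\max_{[-\rho,\rho]}|F|$. By Bernstein's inequality, a polynomial of degree $k$ bounded by $1$ on $[-1,1]$ is bounded by $(2|w|+1)^k$ at any $w\in\mathbb C$. Applying it to $w\mapsto F_k(\rho w)$ at $w=\mathrm i/\rho$ gives
$$\gamma\le\frac{K6^{-k}}5+\Big(\frac3\rho\Big)^k\Big(M+\frac K5\Big(\frac\rho6\Big)^k\Big)\le\Big(\frac3\rho\Big)^kM+K2^{-k}.$$
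With $k=\lceil\log_2(2K/\gamma)\rceil$, we obtain $M\ge(\gamma/2)(\rho/3)^k$.

Take $z=s\theta'$, where $s\in[-\rho,\rho]$ attains $M$. Then $\|z\|_\infty\le r$ and $\|z\|_\sigma\le\|\theta'\|_\sigma$. Finally, $F(s)=\mathbb E_{D_z}[f']\;\mathbb E_De^{z\cdot(x-\mathbb E_Dx)}$, so $|\mathbb E_{D_z}f'|\ge M/K\ge(\gamma/2)^{C_2}$. ∎

## E. Proof of Theorem 5.4

Choose $\lambda\in(1,2]$ and $\varrho\in(0,1/40]$ such that $\kappa'=\lambda\kappa/(1-2\varrho)<1$, and set $r=(1-\kappa')\varrho/\lambda$. Choose $L=O(\log(2n/\eta))$ such that $n(2\Delta\beta\kappa^L+\lambda^{-L})\le\eta$.

We use the following coupling bound. If the conditional means of $x_j$ given $x_{<j}$ under two laws always differ by at most $a$, then the laws are within $na$ in total variation.

**Truncated trees.** For each $j$, take the tree of Proposition 3.1 with $\Lambda=\{1,\dots,j-1\}$ and delete the nodes of depth greater than $L$. From now on, $H_v$ denotes the solution of (1) on this tree. It still satisfies $|H_v-h_{\ell(v)}|\le\Delta\beta$. Write $H_v+u_v$ for the solution with fields $h+z$.

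The deletion changes the value at each node of depth $L$ by at most $\Delta\beta$. It therefore changes the value at the root by at most $2\Delta\beta\kappa^L$.

Let $P$ be the law with conditional means $m_j=\tanh H_o$, and let $P_z$ be the law with conditional means $\tanh(H_o+u_o)$. These laws are within $2n\Delta\beta\kappa^L$ of $D$ and $D_z$, respectively.

**Local expansions.** Define
$$M_v(u)=\varphi_v(H_v+u)-\varphi_v(H_v)\quad(v\ne o),\qquad M_o(u)=\sqrt{1-m_j^2}\;\frac{\tanh u}{1+m_j\tanh u}.$$
Then
$$u_v=z_{\ell(v)}+\sum_{v'\text{ child of }v}M_{v'}(u_{v'}),\qquad\tanh(H_o+u_o)=m_j+\sqrt{1-m_j^2}\,M_o(u_o).\tag{6}$$
Write $M_v(u)=\sum_{k\ge1}A_{v,k}u^k$, where the coefficients depend on $x_{<j}$. Set $t_o=4$, and $t_v=t$ for $v\neq o$. We claim that these series represent $M_v$ on $|u|<1/2$, and that
$$|A_{v,k}|\le t_v2^{k-1}\min\{1,C_0\sigma_{\ell(v)}\},\qquad|A_{o,k}|\le t_o2^{k-1}\sqrt{1-m_j^2}.\tag{7}$$

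For $v\neq o$, we have $\varphi_v'(H)=\sinh2J_v/(\cosh2J_v+\cosh2H)$. For complex $u$ with $|u|\le1/2$,
$$\mathrm{Re}\cosh(2H_v+2u)\ge\tfrac12\cosh(2H_v+2\,\mathrm{Re}\,u).$$
So $M_v$ is analytic on this disc, where $|M_v'|\le\min\{2t,Ct\sigma_{\ell(v)}\}$. Cauchy's estimate bounds $k|A_{v,k}|$ by $2^{k-1}$ times this quantity. Together with $|A_{v,1}|\le t$, this proves (7) for $v\ne o$.

At the root, $|\tanh u|\le\tan(1/2)<2/3$ on the same disc, so $|M_o|\le2\sqrt{1-m_j^2}$. Since $\sqrt{1-m_j^2}=1/\cosh H_o\le e^{\Delta\beta}\sigma_j$, Cauchy's estimate completes the proof of (7).

**Terms.** A *term at $v$* is an expression $S=(v;S_1,\dots,S_k)$ with $k\ge1$, in which each entry is either the symbol $\bullet$ or a term at a child of $v$. Each term has a coefficient, a monomial, a weight and a size, defined recursively:

| | Coefficient $c_S$ | Monomial $z^S$ | Weight $W_S$ | Size $\lvert S\rvert$ |
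|---|---|---|---|---|
| Entry $\bullet$ of a term at $v$ | $1$ | $z_{\ell(v)}$ | $r$ | $1$ |
| $(v;S_1,\dots,S_k)$ | $A_{v,k}\prod_lc_{S_l}$ | $\prod_lz^{S_l}$ | $t_v2^{k-1}\prod_lW_{S_l}$ | $1+\sum_l\lvert S_l\rvert$ |

Let $\deg S$ be the degree of $z^S$. By (7), $|c_S|r^{\deg S}\le W_S$.

Let $Z_v$ be the sum of $W_S\lambda^{|S|}$ over all possible entries $S$ of a term at $v$. When $Z_v<1/2$, the same sum over the terms at $v$ equals $\lambda t_vZ_v/(1-2Z_v)$. Hence
$$Z_v=\lambda r+\sum_{v'\text{ child of }v}\frac{\lambda tZ_{v'}}{1-2Z_{v'}}.$$
Induction from the leaves gives $Z_v\le\lambda r+\kappa'\varrho=\varrho$ for $v\ne o$. The root has at most $\Delta\le2(\Delta-1)$ children, so $Z_o\le2\varrho$. Writing $\mathcal S_j$ for the set of terms at the root, we obtain
$$\sum_{S\in\mathcal S_j}W_S\lambda^{|S|}\le\frac{8\lambda\varrho}{1-4\varrho}\le\frac12.\tag{8}$$

For $\|z\|_\infty\le r$, the same induction applied to (6) shows that $|u_v|\le Z_v<1/2$ and that all the expansions converge absolutely. Therefore
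$$M_o(u_o)=\sum_{S\in\mathcal S_j}c_Sz^S.\tag{9}$$

**Anchors.** Starting from $S\in\mathcal S_j$, pass repeatedly to the first entry, until reaching a term of the form $(v;\bullet,\dots)$. We call $v$ the *anchor* of $S$ and set $\ell(S)=\ell(v)$. The monomial $z^S$ contains the factor $z_{\ell(S)}$, and $c_S$ contains a factor $A_{v,k}$. By (7),
$$|c_S|\,r^{\deg S}\le C_0\sigma_{\ell(S)}W_S,\qquad|z^S|\,r^{-\deg S}\le|z_{\ell(S)}|/r.\tag{10}$$

Fix an anchor at depth $d$. At each node $v$ on the path leading to it, summing over $k$ and over the entries other than the first gives a factor of at most $t_v/(1-2Z_v)$. The terms with this anchor thus have total weight at most $5r\,(t/(1-2\varrho))^d$.

Over all $n$ trees together, the nodes of depth $d$ with endpoint $l$ are distinct self-avoiding walks ending at $l$. There are at most $2(\Delta-1)^d$ of them. Hence, for every vertex $l$,
$$\sum_j\ \sum_{S\in\mathcal S_j:\ \ell(S)=l}W_S\le\frac{10r}{1-\kappa'}.\tag{11}$$

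**Features.** Keep the terms $S\in\mathcal S_j$ with $|S|\le L$. They are plane trees with at most $L$ nodes and at most $\Delta+1$ possible labels per node, so there are at most $(4\Delta+4)^{L+1}$ of them. Their coefficients are computed from the $H_v$ by power series arithmetic. All of this takes time $\mathrm{poly}(n/\eta)$.

Define two vectors indexed by these terms:
$$\Gamma_{j,S}(x_{<j})=\frac{c_S\,r^{\deg S}}{C_0\sigma_{\ell(S)}\sqrt{W_S}},\qquad\mathbf v_{j,S}=C_0\sigma_{\ell(S)}\sqrt{W_S}\;\frac{z^S}{r^{\deg S}}.$$
The first does not depend on $z$, and the second does not depend on $x$. By (8), (10) and (11),
$$\|\Gamma_j\|\le1,\qquad\sum_j\|\mathbf v_j\|^2\le\frac{10C_0^2}{r(1-\kappa')}\,\|z\|_\sigma^2 .$$

Let $\xi_j=(x_j-m_j)/\sqrt{1-m_j^2}$, which has conditional mean $0$ and conditional variance $1$ under $P$. Set
$$\Phi_j=(1,\xi_j\Gamma_j),\qquad a_j=(1,\mathbf v_j),$$
padded with zeros to a common dimension. The matrix $\mathbb E_P[\Phi_j\Phi_j^*\mid x_{<j}]$ is block diagonal with blocks $1$ and $\Gamma_j\Gamma_j^*$, so the features are admissible. Also $\prod_j\|a_j\|\le\exp(\frac12\sum_j\|\mathbf v_j\|^2)\le e^{C_3\|z\|^2_\sigma}$.

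**The law $Q_z$.** We have $a_j^*\Phi_j=1+\xi_jB_j$, where $B_j=\sum_{|S|\le L}c_Sz^S$. By (7) and (8), $|B_j|\le\frac12\sqrt{1-m_j^2}$. So $1+\xi_jB_j$ is nonnegative and has conditional mean one.

Thus $Q_z=P\prod_ja_j^*\Phi_j$ is a distribution, with conditional means $m_j+\sqrt{1-m_j^2}\,B_j$. By (6), (8) and (9), these are within $\lambda^{-L}$ of the conditional means of $P_z$. Hence $\mathrm{TV}(Q_z,D_z)\le n(\lambda^{-L}+2\Delta\beta\kappa^L)\le\eta$. ∎

## F. Proof of Theorem 5.5

We take $C_4\ge1$, so that $\eta\le\gamma/4$.

**Steps 1 and 2.** Under the exact joint law of $(x,\omega)$, (2) implies that $|\mathbb E_{\mu_\omega}[f\chi_\theta]|\ge\gamma/2$ with probability at least $\gamma/2$. Drawing $x$ from $P$ leaves a probability of at least $\gamma/4$.

Apply Theorem 5.1 to the vectors (3), and then Lemma 5.2 with overlap $\gamma/4$. With total probability at least $\frac\gamma4\cdot\frac12\cdot\frac{\gamma^2}{64}=\frac{\gamma^3}{512}$, we obtain
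$$\sum_j|\hat\zeta_j-\zeta_j|^2\le8\log(8/\gamma),\qquad\text{where }\zeta_j=\sqrt{\pi_j(1-\pi_j)}\,e^{2\mathrm i\theta_j}.$$

Let $\theta'_j\in[-\pi/2,\pi/2]$ be congruent to $\theta_j-\hat\theta_j$ modulo $\pi$, so that $\chi_\theta=\pm\chi_{\hat\theta}\chi_{\theta'}$. The point $\hat\zeta_j$ lies on a ray from the origin at angle $2|\theta'_j|$ from $\zeta_j$. Hence $|\hat\zeta_j-\zeta_j|\ge2|\theta_j'||\zeta_j|/\pi$.

The fields of $\mu_\omega$ are within $C$ of $h$, so $|\zeta_j|\ge\sigma_j/C$. It follows that $\|\theta'\|_\sigma^2\le C_1\log(2/\gamma)$.

**Step 3.** Apply Lemma 5.3 to $f'=f\chi_{\hat\theta}$, with the radius $r$ of Theorem 5.4. It gives a vector $z$ with $|\mathbb E_{D_z}f'|\ge(\gamma/2)^{C_2}$. The constants $C_1,C_2,C_3$ do not depend on $\eta$, so we may set $C_4=C_2+C_1C_3+1$.

The vectors that Theorem 5.4 associates with $z$ satisfy
$$\Big|\mathbb E_P\Big[f'\prod_ja_j^*\Phi_j\Big]\Big|=|\mathbb E_{Q_z}f'|\ge(\gamma/2)^{C_2}-2\eta\ge\tfrac12(\gamma/2)^{C_2},\qquad\prod_j\|a_j\|\le(2/\gamma)^{C_1C_3}.$$
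After normalizing the $a_j$, the correlation is at least $\alpha$. By Theorem 5.1, with probability at least $1/2$, we have $|\mathbb E_P[f\chi_{\hat\theta}g]|\ge\alpha/2$ and $\mathbb E_P|g|^2\le1$.

**Step 4.** For at least one of the four values of $k$, $\mathbb E_P[f\,\mathrm{Re}(\mathrm i^k\chi_{\hat\theta}g)]\ge\alpha/4$. Clipping changes a real number $u$ by at most $u^2$. Therefore
$$\mathbb E_D[fq]\ge\mathbb E_P[fq]-2\eta\ge\frac{\alpha^2}{32}-\frac{\alpha^2}{64}-\frac{\alpha^2}{128}=\frac{\alpha^2}{128}\ge(\gamma/2)^{C_5},$$
with $C_5=2C_4+7$. The total success probability is at least $\gamma^3/4096$. The running time follows from Theorem 5.1, Lemma 5.2 and Theorem 5.4. ∎

## G. Learning Guarantees

### G.1 Proof of Theorem 6.1

Let $\gamma=\varepsilon/(2B)$ and $\nu=(\gamma/2)^{C_5}\le\varepsilon$. Let $w(u)$ be $1-u$ clipped to $[0,1]$, and let $\phi(u)=\int_u^\infty w$. Then $\phi\ge0$, $\phi(0)=1/2$, and $\phi'=-w$ is $1$-Lipschitz.

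Start from the score $F=0$ and repeat the following round.

1. Set $\hat y=\mathrm{sign}F$ and $f=y\,w(yF)$. One query to $y$ evaluates $f$.
2. Form a list of candidates $q$, consisting of $-\hat y$ and the outputs of $O(\gamma^{-3}\log(1/(\nu\delta)))$ independent runs of Algorithm 2.
3. Estimate each $\mathbb E_D[fq]$ within $\nu/4$, using the sampler of Theorem 5.4 with $\eta=\nu/16$.
4. If some estimate is at least $3\nu/4$, replace $F$ by $F+\nu q/2$ for that candidate. Otherwise return $\hat y$.

We stop after at most $4/\nu^2+1$ rounds. With probability at least $1-\delta$, two things hold in every round: all the estimates are accurate, and whenever (2) holds, the list contains a $q$ with $\mathbb E_D[fq]\ge\nu$.

On this event, each update has $\mathbb E_D[fq]\ge\nu/2$. It lowers $\mathbb E_D\phi(yF)$ by at least $\nu^2/4-\nu^2/8=\nu^2/8$. There are thus at most $4/\nu^2$ updates, and the procedure returns a hypothesis.

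In the last round, $\mathbb E_D[-f\hat y]<\varepsilon$ and (2) fails. The latter implies $\mathbb E_D[fc]\le B\gamma\le\varepsilon$ whenever $\|c\|_W\le B$. Pointwise, we have
$$f\cdot(c-\hat y)\ge2\cdot\mathbf 1[\hat y\ne y]-(1-yc)_+ .$$
Indeed, if $\hat y\ne y$, then $w(yF)=1$ and the left side equals $2-(1-yc)$. Otherwise it equals $-w(yF)(1-yc)$. Taking expectations gives $2\Pr_D[\hat y\ne y]\le\mathbb E_D(1-yc)_++2\varepsilon$. ∎

### G.2 Proof of Corollary 6.2

**Halfspaces.** A halfspace on the cube equals $\mathrm{sign}(w\cdot x+w_0)$ for integer weights with $|w\cdot x+w_0|\le M=2^{O(n\log n)}$ (Muroga, 1971). View $\mathrm{sign}$ as a function on $\{-M,\dots,M\}=\mathbb Z_{2M+1}$. By summing a geometric series, its Fourier coefficient at frequency $l$ has modulus at most $1/|l|$ for $0<|l|\le M$. Each character, evaluated at $w\cdot x+w_0$, is a wave times a constant of modulus one. Halfspaces therefore have wave norm at most $B_0=O(n\log n)$.

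**Parities, trees and functions of halfspaces.** Since $e^{\mathrm i\pi x_j/2}=\mathrm ix_j$, parities have wave norm at most one. The indicator of a leaf is a product of factors $(1\pm\text{parity})/2$, so a tree with $s$ leaves has norm at most $s$. In the same way, a Boolean function of $k$ halfspaces has norm at most $(1+B_0)^k$.

**Thresholds of halfspaces.** Let the concept be $\mathrm{sign}(b_0+\sum_lb_lc_l)$, with halfspaces $c_l$ and integers $b_0,b_1,\dots$ of total magnitude $m$. The function $c=1+2(b_0+\sum_lb_lc_l)$ has the same sign. It satisfies $1\le|c|\le2m+1$ and $\|c\|_W\le1+2mB_0$. Moreover, $\frac12(1-yc)_+\le(m+1)\mathbf 1[y\ne\mathrm{sign}\,c]$.

Theorem 6.1 now gives every row of Table 1. ∎

### G.3 Proof of Corollary 6.3

Klivans and Meka (2017) show that when $\max_j(\sum_k|J_{jk}|+|h_j|)$ is bounded by a constant, all couplings can be estimated within $\eta$, with probability $1-\delta$, using $\mathrm{poly}(n,1/\eta,\log(1/\delta))$ samples and time. Set the estimates of modulus at most $\eta$ to zero, and clip the others to $[-\beta,\beta]$. The result is supported on $E$ and is within $2\eta$ of $J$ in every entry.

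The fields satisfy
$$e^{2h_j}=\frac{\mathbb E_D\big[\mathbf 1[x_j=1]\,e^{-\sum_kJ_{jk}x_k}\big]}{\mathbb E_D\big[\mathbf 1[x_j=-1]\,e^{\sum_kJ_{jk}x_k}\big]} .$$
Both integrands are bounded, and both expectations are bounded below by a positive constant. Empirical averages with the estimated couplings therefore give each $h_j$ within $O(\eta)$.

The estimated model $\hat D$ obeys the same bounds $\Delta$ and $\beta$, and $\mathrm{TV}(\hat D,D)=O(n\eta)$. Apply Theorem 6.1 to $\hat D$ with accuracy $\varepsilon/2$. Since $|c|\le\|c\|_W\le B$, passing from $\hat D$ to $D$ changes both sides of its guarantee by $O(nB\eta)$. It suffices to take $\eta$ to be a small multiple of $\varepsilon/(nB)$, and to split $\delta$ between the steps. ∎
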